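# Ladders and Strides: The Adaptive Complexity of Approximate Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular minimization underlies many methods for segmentation and data selection. When function evaluations run in parallel, its cost is the number of sequential rounds of queries. Chakrabarty, Chen and Khanna (2021) proved that additive error $\epsilon$ requires $\tilde\Omega(1/\epsilon)$ rounds, and asked whether the number of rounds can be independent of the size $n$ of the ground set. We show that it cannot. With $o(\log n/\log\log n)$ rounds, even $2^{\sqrt n}$ queries improve only by $o(1)$ on the worst-case error of returning the empty set. Moreover, the costs of dimension and accuracy multiply: error $\epsilon\ge n^{-1/25}$ requires $\Omega\big(\frac{\log n}{\epsilon\log(\epsilon^{-1}\log n)}\big)$ rounds. We then give an algorithm, Stride, that matches this bound up to a constant factor whenever $\epsilon^{-2}\log(2+\kappa)\le(\log n)^{1-\Omega(1)}$. Here $\kappa\le n$ measures how far marginal values extend to both sides of zero, and it is constant for graph cuts and for monotone costs minus bounded profits. For unrestricted functions and constant $\epsilon$, our bounds differ by a factor of $O(\log\log n)$.

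## 1 Introduction

Submodular functions model diminishing returns, and their minimization appears in tasks such as image segmentation (Boykov et al., 2001) and corpus selection (Lin & Bilmes, 2011). A function $f\colon 2^{[n]}\to\mathbb R$ is submodular if
$$f(S\cup\{i\})-f(S)\ \ge\ f(T\cup\{i\})-f(T)\qquad\text{whenever } S\subseteq T\subseteq[n]\setminus\{i\}.$$
Let $\mathcal F_n$ be the class of submodular functions with $f(\emptyset)=0$ and values in $[-1,1]$. The *error* of a set $S$ is $f(S)-\min f$, so the empty set always has error at most $1$. An algorithm uses $r$ *rounds* if it submits its queries to $f$ in $r$ batches, each chosen from the answers to earlier batches. We study how many rounds a randomized algorithm with polynomially many queries needs to reach error $\epsilon$ with probability $2/3$.

Earlier lower bounds fall into two groups. The first concerns exact minimization. Balkanski and Singer (2020) proved that it takes $\Omega(\log n/\log\log n)$ rounds. This was raised to $\tilde\Omega(n^{1/3})$ for polynomially bounded integer functions (Chakrabarty et al., 2021) and to $\Omega(n/\log n)$ in general (Chakrabarty et al., 2022). These bounds concern errors that vanish, relative to the range of the function, as $n$ grows.

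The second group concerns additive error. Balkanski and Singer (2017) showed that one round gives no nontrivial guarantee, and Chakrabarty et al. (2021) showed that $\tilde\Omega(1/\epsilon)$ rounds are necessary. For constant $\epsilon$, both bounds are constant. By comparison, the algorithm of Chakrabarty et al. (2023) uses $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds. Chakrabarty et al. (2021, Section 1.1) left the following question open:

> *Can error $\epsilon$ be reached with polynomially many queries in a number of rounds that does not depend on $n$?*

The correct order of the round complexity was again raised by Chakrabarty et al. (2022, Section 1.3):

> *If $n$ does matter, how do $n$ and $\epsilon$ jointly determine the number of rounds?*

We answer the first question in the negative. We answer the second up to constant factors for a broad class of functions, described by the parameter
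$$\kappa(f):=\sum_{i=1}^n\kappa_i,\qquad \kappa_i:=\min\Big\{\big[f(\{i\})\big]_+,\ \big[f([n]\setminus\{i\})-f([n])\big]_+\Big\}.$$
Here $[a]_+=\max\{a,0\}$, and we also write $[a]_-=\max\{-a,0\}$. The two terms in $\kappa_i$ record how far the marginal value of $i$ can reach above and below zero. The following bounds hold in $\mathcal F_n$ (Appendix A.4):

- $\kappa\le n$ always;
- $\kappa\le1$ if $f$ is a monotone submodular cost minus a nonnegative additive profit of total at most $1$;
- $\kappa\le3d$ if $f$ is a sum of submodular terms, each depending on at most $d$ elements.

**Our lower bounds.** Theorem 2.3 shows that $r\le\frac{\log n}{100\log\log n}$ rounds leave an error above $1-n^{-1/(40r)}$, which is almost that of the empty set. Theorem 3.2 shows that error $\epsilon\in[n^{-1/25},1/15]$ requires
$$\Omega\left(\frac{\log n}{\epsilon\,\log(\epsilon^{-1}\log n)}\right)\ \text{ rounds}.$$
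Both results allow $2^{\sqrt n}$ queries and use only functions with $\kappa\le1$.

**Our algorithm.** For every step size $\eta\ge1$, Stride (Theorem 4.2) uses polynomially many queries and
$$O\left(\frac{\log n}{\epsilon\,\eta}+\frac{e^{4\eta}\log(2+\kappa)}{\epsilon^{3}}\right)\ \text{ rounds}.$$
Consequently, the round complexity is $\Theta\big(\frac{\log n}{\epsilon\log\log n}\big)$ when $\epsilon^{-2}\log(2+\kappa)\le(\log n)^{1-\Omega(1)}$ (Corollary 4.3). For constant $\epsilon$, this covers $\kappa$ as large as $\exp((\log n)^{0.99})$. We do not claim matching bounds outside this range.

Throughout, logarithms are natural and $n$ is sufficiently large. Proofs are in Appendix A.

## 2 Ladders and a First Lower Bound

This section builds a monotone function that reveals a hidden partition one block per round, and that is almost zero on the last block.

**Hidden partitions.** Fix integers $q\ge100$ and $k,K\ge1$ with $q^{20k}\le n$. Define weights
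$$w_s:=q^{3(k-s)}\quad(0\le s\le k),\qquad w_{k+1}:=0 .$$
A *layout* is a list of masses $\mu_0,\dots,\mu_{K+1}$, all multiples of $1/k$, whose total $M$ satisfies
$$\mu_0=1\qquad\text{and}\qquad\mu_j\ge 2M/q\ \text{ for every } j.\tag{1}$$
In particular, $M\le q/2$. Let $m$ be the largest multiple of $k$ with $mM\le n$. Partition $[mM]$ uniformly at random into blocks $B_0,\dots,B_{K+1}$ with $|B_j|=m\mu_j$. The remaining elements will not affect the function. The last block $A:=B_{K+1}$ will be the good solution.

For a set $S$, write
$$x_j:=\frac{|S\cap B_j|}{m},\qquad y_j:=\sum_{i\ge j}x_i,\qquad M_j:=\sum_{i\ge j}\mu_i,\qquad d_j:=\frac{x_j}{\mu_j},\qquad \bar d_j:=\frac{y_j}{M_j}.$$
Thus $d_j$ is the density of $S$ in $B_j$, and $\bar d_j$ is its density in $B_j\cup\dots\cup B_{K+1}$. Call $S$ *$j$-balanced* if
$$|d_i-\bar d_j|\le\frac{1}{8q^2}\max\{\bar d_j,\,1/w_0\}\qquad\text{for all } i\ge j .$$

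A function of $(x_0,\dots,x_{K+1})$ is *$j$-determined* if, on $j$-balanced sets, it equals a fixed function of $(x_0,\dots,x_j,y_{j+1})$. It is *layered* if it is $j$-determined for every $0\le j<K$. The next lemma is a version of the usual round-by-round hiding argument (Balkanski & Singer, 2020; Chakrabarty et al., 2021).

**Lemma 2.1.** *Run an algorithm with at most $K$ rounds and $2^{\sqrt n}$ queries on a layered function. With probability at least $0.9$ over the partition and the algorithm's randomness, its output satisfies $d_{K+1}-d_K\le1/(4q^2)$.*

**The ladder.** For $a+k\le K$, define
$$\lambda_a(S):=\sum_{s=1}^{k}\Big(w_s\,x_{a+s}+(w_s-w_{s+1})\min\{y_{a+s+1},\ q/w_{s-1}\}\Big).\tag{2}$$
The first part of each summand charges the next $k$ blocks at decreasing rates. The second part is a decoy, which makes all later elements look alike on small sets. The decoy reaches its cap only on sets so large that, if they are balanced, the preceding block already costs more than $1$. Truncating the total at $1$ therefore hides the cap.

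**Lemma 2.2 (Masking).** *The function $\lambda_a$ is monotone and submodular, and it vanishes on $\emptyset$. Furthermore:*

1. *$\lambda_a(A)\le k/q^2$.*
2. *If $y_{a+1}\le q/w_0$, then $\lambda_a=w_1y_{a+1}$.*
3. *For every $\omega\ge\frac23w_0$ and $j\ge a$, the function $\min\{1,\ \omega x_a+\lambda_a\}$ is $j$-determined.*

A single ladder answers the first question. Take $K=k$, give mass $1$ to each of $B_0,\dots,B_k$, and give almost all of the total mass to $A$. Let
$$f(S):=\min\{1,\ w_0x_0+\lambda_0(S)\}-\bar d_0 .\tag{3}$$
The set $A$ earns a profit close to $1$ at almost no cost. A set that fails to separate $A$ from $B_k$ pays essentially all that it earns.

**Theorem 2.3.** *Let $1\le r\le\frac{\log n}{100\log\log n}$. For every randomized algorithm with $r$ rounds and at most $2^{\sqrt n}$ queries, there is $f\in\mathcal F_n$ with $\kappa(f)\le1$ on which the error exceeds $1-n^{-1/(40r)}$ with probability at least $0.9$.*

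**Relation to maximization.** Hiding layers at geometrically separated scales behind truncations is an idea of Balkanski and Singer (2018), who used it for maximization under a cardinality constraint. In (2), the decoys must also have negligible total cost on a set containing almost every element. This property produces the constant additive gap, and it lets many ladders be combined.

## 3 Our Lower Bound for Small Errors

Adding $L$ independent copies of (3) would not help, since an algorithm could solve them simultaneously. We instead make the last block of each ladder the first block of the next, and hide all future ladders in one common pool.

Let $K=Lk$ and assume $q\ge100K$. Call $0,k,2k,\dots,K$ the *heads*. Set
$$\mu_j=1\ \text{ for heads},\qquad\mu_j=1/k\ \text{ for all other } j\le K,\qquad\mu_{K+1}=2L .$$
Then $M\le4L+1\le5L$, so (1) holds. Use the ladder (2) for each head $j<K$, and set $\lambda_j:=0$ for every other index. Let $\nu_j$ be the number of heads smaller than $\min\{j,K\}$. For $0\le j\le K+1$, define
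$$\omega_j:=w_0-\nu_jw_1,\qquad \ell_j:=\frac{\omega_jx_j+\lambda_j}{\mu_j},\qquad t_j:=\mu_j\min\{1,\ell_j\}.$$
Since $\nu_j\le L$, we have $\omega_j\ge\frac23w_0\ge1$. The correction $\nu_jw_1$ cancels the weight that block $j$ receives from earlier ladders on small sets.

On a balanced set, the terms $t_j$ of the hidden blocks saturate almost simultaneously. The order in which they do so could still leak information. To remove this leak, we truncate every suffix slightly before any of its parts saturates. Put $\beta_j:=1-(K+2-j)/q^2$, and define
$$H_{K+2}:=0,\qquad H_j:=\min\{\beta_jM_j,\ t_j+H_{j+1}\},\qquad f:=\frac{H_0-y_1-\bar d_1}{5L}.\tag{4}$$

Every block except $B_0$ earns slightly more than it costs. To save the cost of a head, however, one must also remove the $k$ blocks after it, including the next head. The net saving is therefore realized only when the whole chain has been removed.

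**Lemma 3.1.** *The function $f$ in (4) is layered, belongs to $\mathcal F_n$, and has $\kappa(f)\le1$. Moreover,*
$$5L\,f(A)\le-\tfrac12+K/q^2,\qquad 5L\,f(S)\ge-[d_{K+1}-d_K]_+-0.0015\quad\text{for every } S .$$

The normalization grows only linearly in $L$, while each of the $L$ ladders costs $k$ rounds.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following holds for $n^{-1/25}\le\epsilon\le1/15$. For every randomized algorithm with at most $2^{\sqrt n}$ queries and at most*
$$\frac{c\,\log n}{\epsilon\,\log(\epsilon^{-1}\log n)}$$
*rounds, there is $f\in\mathcal F_n$ with $\kappa(f)\le1$ on which the error exceeds $\epsilon$ with probability at least $0.9$.*

**Nested matroids.** The suffix truncations in (4) follow the nested-matroid idea of Chakrabarty et al. (2021). After normalization, their functions have marginals of order $1/n$, and their bound for additive error depends only on $\epsilon$. Our marginals span $k$ separate scales, which supplies the extra factor $k$.

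## 4 Our Algorithm for Matching the Lower Bound

We now show that $\log n/\log\log n$ is the correct dependence on $n$ unless $\kappa$ is very large.

**The Lovász extension.** For $z\in\mathbb R^n$ with distinct coordinates, define the marginal vector $b(z)$ by
$$b_i(z):=f(\{j:z_j\ge z_i\})-f(\{j:z_j>z_i\}).$$
It can be computed with $n$ queries in one round. We use the following classical facts (Edmonds, 1970; Lovász, 1983). The map $z\mapsto\langle b(z),z\rangle$ extends to a convex, positively homogeneous function $\hat f$ on $\mathbb R^n$. Moreover,
$$\langle b(z),\mathbf 1_S\rangle\le f(S)\ \text{ for all } S,\qquad \hat f(z)=\int_0^1f(\{i:z_i>\tau\})\,d\tau\ \text{ for } z\in[0,1]^n.\tag{5}$$
By (5), the positive entries of $b(z)$ sum to at most $1$. All its entries sum to $f([n])\ge-1$. Hence $\|b(z)\|_1\le3$.

**Asymmetric smoothing.** Set $\sigma_i=1$ if $\kappa_i=[f([n]\setminus\{i\})-f([n])]_+$, and $\sigma_i=-1$ otherwise. Submodularity then gives $[\sigma_ib_i(z)]_-\le\kappa_i$ for every $z$. For a parameter $D\ge1$, let
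$$\xi_i:=\sigma_i(E_i-D\,E_i'),$$
where all $E_i$ and $E_i'$ are independent exponential variables with mean $1$. Define
$$G(\theta):=\mathbb E\,\hat f(\theta+\xi),\qquad g(\theta):=\mathbb E\,b(\theta+\xi)=\nabla G(\theta).$$
Split each gradient coordinate as $\sigma_ig_i=P_i-N_i$, where
$$P_i(\theta):=\mathbb E[\sigma_ib_i(\theta+\xi)]_+,\qquad N_i(\theta):=\mathbb E[\sigma_ib_i(\theta+\xi)]_- .$$

**Lemma 4.1.** *Let $\Lambda:=3\log(en)+D\big(3\log(1+\kappa)+4\big)$. For every $\theta$,*
$$\hat f(\theta)\le G(\theta)-G(0)+\Lambda .$$
*For every $\tau\ge0$, $v\in[0,\tau]^n$ and $i\in[n]$,*
$$e^{-\tau}P_i(\theta)\le P_i(\theta+v)\le e^{\tau}P_i(\theta),\qquad N_i(\theta+v)\le e^{\tau/D}N_i(\theta).$$

The long tail of the noise makes $N$ vary slowly, and it adds only $O(D\log(2+\kappa))$ to the bias $\Lambda$. Over a distance $D$, we may therefore bound $N$ by a fixed vector $c$ of constant total mass.

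Consider a step of size $\eta$. If $P_i>e^\eta c_i$, then $g_i$ keeps its sign during the entire step, so the best move for coordinate $i$ is known in advance. Otherwise $|g_i|=O(e^{2\eta}c_i)$ throughout the step, and an online learner can choose the move with small regret. This permits steps of order $\log\log n$.

**Algorithm 1 (Stride).** The inputs are $\epsilon\in(0,1]$ and $\eta\ge1$. To *estimate* a vector means to average $\lceil36\delta^{-2}\log(6Tn)\rceil$ fresh samples of the random vector whose mean it is. This takes one round.

1. Compute $\sigma$ and $\kappa$ in one round. Set $\delta=\epsilon/(4n)$, $T_0=\lceil(176e^{2\eta}/\epsilon)^2\rceil$ and $D=\eta T_0$. Let $T$ be the least multiple of $T_0$ with $T\ge4\Lambda/(\eta\epsilon)$. Set $\theta=0$.
2. For each of $T/T_0$ epochs:
   - Estimate $N(\theta)$ by $\tilde N$. Set $c_i=3(\tilde N_i+\delta)$ and $u=0$.
   - Repeat $T_0$ times:
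     - Estimate $g(\theta)$ by $\tilde g$, and let $I=\{i:\sigma_i\tilde g_i\le e^\eta c_i+\delta\}$.
     - Set $v_i=u_i$ for $i\in I$, and $v_i=(1-\sigma_i)/2$ for $i\notin I$.
     - Estimate $\bar g:=\mathbb E\,b(\theta+U\eta v+\xi)$ by $\check g$, where $U$ is an independent uniform variable on $[0,1]$.
     - For $i\in I$, replace $u_i$ by the projection of $u_i-\check g_i/(4e^{2\eta}c_i\sqrt{T_0})$ onto $[0,1]$.
     - Replace $\theta$ by $\theta+\eta v$.
3. Query the sets $\{i:\theta_i>\tau\}$ for $\tau\ge0$, and return the best one.

**Theorem 4.2.** *For every $f\in\mathcal F_n$, Stride has error at most $\epsilon$ with probability at least $1-1/n$. It uses $O(T)$ rounds and $O(Tn^3\epsilon^{-2}\log(Tn))$ queries, where*
$$T=O\left(\frac{\log n}{\epsilon\,\eta}+\frac{e^{4\eta}\log(2+\kappa(f))}{\epsilon^3}\right).$$

**Corollary 4.3.** *Fix $\alpha,\epsilon_0\in(0,1)$. Suppose that $\epsilon\le\epsilon_0$, $\bar\kappa\ge1$ and $\epsilon^{-2}\log(2+\bar\kappa)\le(\log n)^{1-\alpha}$. For every query budget between $n^4$ and $2^{\sqrt n}$, the number of rounds needed for error $\epsilon$ on $\{f\in\mathcal F_n:\kappa(f)\le\bar\kappa\}$ is*
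$$\Theta\left(\frac{\log n}{\epsilon\,\log\log n}\right),$$
*with constants depending only on $\alpha$ and $\epsilon_0$. On all of $\mathcal F_n$, for every fixed $\epsilon\in(0,1)$, it is $\Omega(\log n/\log\log n)$ and $O(\log n)$.*

**Randomized smoothing.** Duchi et al. (2012) used smoothing by convolution to parallelize nonsmooth optimization, and Chakrabarty et al. (2023) applied Gaussian smoothing to the Lovász extension. Those analyses use convexity and Lipschitz continuity. Lemma 4.1 also uses the monotonicity of each marginal, which gives multiplicative control of individual coordinates.

**Learning the displacement.** Letting an online learner choose each displacement, with the average gradient along that displacement as its loss, is the conversion of Cutkosky et al. (2023). Our learner is projected online gradient descent (Zinkevich, 2003). Stride overrides it on coordinates whose sign is already certain.

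**Distributed covering.** A ratio of the form $\log/\log\log$ also governs distributed vertex cover, as a function of the maximum degree (Kuhn et al., 2016; Bar-Yehuda et al., 2017). Our choice of $\eta$ parallels the trade-off in the latter work between large multiplicative progress and slow additive progress.

## 5 Conclusion

Approximate submodular minimization cannot be done with polynomially many queries in a number of rounds independent of $n$, for any fixed error below the trivial one. In the range of Corollary 4.3, its round complexity is $\Theta(\log n/(\epsilon\log\log n))$. Two gaps remain. At constant error, a factor of $\log\log n$ separates our bounds when $\kappa$ is polynomial in $n$. For errors below roughly $(\log n)^{-1/2}$, the second term in Theorem 4.2 dominates, and our algorithm does not match Theorem 3.2.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Fix the algorithm's randomness. For $0\le j<K$, let $\Phi_j(x_0,\dots,x_j,y_{j+1})$ agree with the function on $j$-balanced sets, and define it arbitrarily elsewhere. Consider an ideal run in which round $j+1$ is answered by $\Phi_j$, with the round and query budgets enforced.

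The answer $\Phi_j$ to a given query depends only on $B_0,\dots,B_j$. By induction, the ideal queries of round $j+1$ depend only on $B_0,\dots,B_{j-1}$. Likewise, the ideal output depends only on $B_0,\dots,B_{K-1}$.

Condition on $B_0,\dots,B_{j-1}$, and fix a set $S$ determined by them. For $i\ge j$, the count $|S\cap B_i|$ is hypergeometric with mean $|B_i|\bar d_j$. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963). Thus a hypergeometric variable $X$ with $\mathbb EX\le R$ satisfies
$$\Pr(|X-\mathbb EX|>\gamma R)\le2e^{-\gamma^2R/3}\qquad(0<\gamma\le1).$$

We have $mM>n-kM\ge n/2$, so (1) gives $|B_i|\ge n/q$. Take $\gamma=1/(8q^2)$ and $R=|B_i|\max\{\bar d_j,1/w_0\}$. Since $q^5\le n^{1/4}$ and $w_0\le n^{3/20}$,
$$\frac{\gamma^2R}{3}\ge\frac{n}{192q^5w_0}\ge\frac{n^{0.6}}{192}.$$
There are at most $q/2$ blocks. Hence, except with probability $(2^{\sqrt n}+1)\,q\,e^{-n^{0.6}/192}\le0.1$, every ideal query of round $j+1$ is $j$-balanced for each $j$, and the ideal output is $K$-balanced.

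On this event, the ideal and actual runs coincide. The output then satisfies $d_{K+1}-d_K\le2\gamma=1/(4q^2)$. ∎

**Proof of Lemma 2.2.** Nonnegative combinations and truncations at a constant preserve the class of monotone submodular functions. This proves the first assertion.

On $A$, every $x_{a+s}$ vanishes, and each summand of (2) is at most $w_sq/w_{s-1}=q^{-2}$. This proves part 1.

Suppose that $0\le s<k$ and $y_{a+s+1}\le q/w_s$. For every $p>s$, we have $y_{a+p+1}\le q/w_s\le q/w_{p-1}$. The summands with index $p>s$ therefore add up to
$$\sum_{p=s+1}^{k}\big(w_py_{a+p}-w_{p+1}y_{a+p+1}\big)=w_{s+1}y_{a+s+1}.\tag{6}$$
Taking $s=0$ proves part 2.

For part 3, note that $(x_0,\dots,x_j,y_{j+1})$ determines $y_i$ for every $i\le j+1$. This suffices if $j\ge a+k$. Otherwise write $j=a+s$ with $0\le s<k$. The term $\omega x_a$ and the summands with index at most $s$ are determined. So is $y_j$, which selects one of two cases.

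- If $y_j\le q/w_s$, the remaining summands add up to $w_{s+1}y_{j+1}$ by (6).
- If $y_j>q/w_s$, then $\bar d_j>q/(Mw_s)\ge1/w_0$. Balance gives $d_j\ge\frac34\bar d_j$. By (1),
$$x_j=\mu_jd_j\ge\frac{2M}{q}\cdot\frac34\cdot\frac{q}{Mw_s}=\frac{3}{2w_s}.$$
Since $\omega x_a+\lambda_a\ge\frac23w_sx_j\ge1$, the truncated function equals $1$. ∎

**Proof of Theorem 2.3.** Take $k=K=r$, $q=\lfloor n^{1/(20r)}\rfloor$ and $M=\lfloor q/2\rfloor$. Set $\mu_0=\dots=\mu_k=1$ and $\mu_{k+1}=M-k-1$. Since $q\ge\lfloor\log^5n\rfloor$ and $k\le\log n$, this is a valid layout.

The function (3) is a monotone submodular function minus a nonnegative additive function, both with values in $[0,1]$. It therefore lies in $\mathcal F_n$ and has $\kappa\le1$. By Lemma 2.2, it is layered and
$$f(A)\le\frac{k}{q^2}-1+\frac{k+1}{M}.$$

All of $w_0,\dots,w_k$ are at least $1$, so the first term of (3) is at least $\max_{j\le K}d_j$. Also, $\bar d_0$ is a weighted average of $d_0,\dots,d_{K+1}$. Thus
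$$f(S)\ge\max_{j\le K}d_j-\max_{j\le K+1}d_j\ge-[d_{K+1}-d_K]_+ .\tag{7}$$

By Lemma 2.1, with probability at least $0.9$, the error is at least
$$1-\frac{k}{q^2}-\frac{k+1}{M}-\frac{1}{4q^2}\ \ge\ 1-\frac{6k}{q}\ >\ 1-n^{-1/(40r)}.$$
The last step uses $n^{1/(40r)}\ge(\log n)^{2.5}$. Averaging over partitions gives a fixed function with the same guarantee. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Each $t_j$ is monotone and submodular. By backward induction, so is each $H_j$. The profit $y_1+\bar d_1$ is additive and nonnegative, with total $M_1+1=M$. Since $0\le H_0\le M\le5L$, we obtain $f\in\mathcal F_n$ and $\kappa(f)\le1$.

Set $M_{K+2}=0$. Unrolling the recursion gives
$$H_j=\min_{j\le J\le K+2}\Big\{\sum_{j\le i<J}t_i+\beta_JM_J\Big\}.\tag{8}$$
We call the expression in braces *candidate $J$*. The numbers $\beta_J$ are positive and increase to $\beta_{K+2}=1$.

*Step 1: the hidden suffix.* Fix $0\le j<K$ and a $j$-balanced set. We claim that
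$$H_{j+1}=\min\{\beta_{j+1}M_{j+1},\ \omega_{j+1}y_{j+1}\}.\tag{9}$$
Write $\rho=w_0\bar d_j$.

Suppose first that $\rho>2$. For every $i>j$, balance gives $d_i\ge\frac34\bar d_j$, so $\frac23w_0d_i\ge1$. Hence $t_i=\mu_i$, and the least candidate for $H_{j+1}$ is $\beta_{j+1}M_{j+1}$. The same inequality gives $\omega_{j+1}y_{j+1}\ge M_{j+1}$. Thus (9) holds.

Now suppose that $\rho\le2$. Then $y_j\le2M/w_0\le q/w_0$. By Lemma 2.2, $\lambda_a=w_1y_{a+1}$ for every head $a$ with $j<a<K$. A block $i>j$ comes after exactly $\nu_i-\nu_{j+1}$ such heads. Therefore
$$\sum_{i>j}\mu_i\ell_i=\sum_{i>j}\big(\omega_i+(\nu_i-\nu_{j+1})w_1\big)x_i=\omega_{j+1}y_{j+1}.\tag{10}$$

For $i>j$, balance gives $|w_0d_i-\rho|\le1/(4q^2)$, and in particular $w_0d_i\le3$. Heads have mass $1$, so $\lambda_i/\mu_i\le w_1y_j\le2M/q^3$. It follows that
$$|\ell_i-\rho|\le|w_0d_i-\rho|+Lw_1d_i+\frac{\lambda_i}{\mu_i}\le\frac1{4q^2}+\frac{3L+2M}{q^3}\le\frac1{2q^2}.$$
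The numbers $\ell_i$ with $i>j$ thus lie in an interval of length $q^{-2}=\beta_{j+2}-\beta_{j+1}$. At least one of the following cases occurs.

- *All of them are at least $\beta_{j+1}$.* Then every candidate for $H_{j+1}$, and also the sum (10), is at least $\beta_{j+1}M_{j+1}$. This is candidate $j+1$.
- *All of them are at most $\beta_{j+2}$.* Then $t_i=\mu_i\ell_i$ for $i>j$. Every candidate $J\ge j+2$ is at least the sum (10), which is candidate $K+2$.

In both cases, (9) follows.

*Step 2: layering.* By the recursion, $H_0$ is a function of $t_0,\dots,t_j$ and $H_{j+1}$. For a head $i\le j$, the term $t_i$ is $j$-determined by Lemma 2.2. Every other $t_i$ with $i\le j$ depends only on $x_i$. The suffix $H_{j+1}$ is $j$-determined by (9), and the profit depends only on $y_1$. Hence $f$ is layered.

*Step 3: the value at $A$.* Candidate $K+2$ and Lemma 2.2 give
$$H_0(A)\le\sum_jt_j(A)\le Lk/q^2+2L .$$
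On $A$ we have $y_1=2L$ and $\bar d_1=2L/(M-1)\ge1/2$. Therefore $5Lf(A)\le-1/2+K/q^2$.

*Step 4: the value at other sets.* Since $t_i\le\mu_i$, equation (8) gives
$$H_0\ge\sum_jt_j-(1-\beta_0)M,\qquad\text{where}\quad(1-\beta_0)M\le\frac{3K\cdot5K}{q^2}\le0.0015 .$$
Every $t_j$ is at least $x_j$, so $t_a\ge d_a$ for every head $a$. For a head $a<K$ and $1\le s\le k$, we have $w_s\mu_{a+s}\ge1$, and hence $t_a\ge d_{a+s}$.

Let $a^*$ be a head maximizing $t_a$. The preceding bounds give $t_{a^*}\ge\max_{j\le K}d_j$. For heads $a<a^*$, use $t_a\ge d_{a+k}=x_{a+k}$. For all other indices $j\ne a^*$, use $t_j\ge x_j$. These bounds count each of $x_1,\dots,x_{K+1}$ exactly once, so
$$\sum_jt_j\ge y_1+\max_{j\le K}d_j .$$
Thus $5Lf(S)\ge\max_{j\le K}d_j-\bar d_1-0.0015$. Since $\bar d_1$ is a weighted average of block densities, we conclude as in (7). ∎

**Proof of Theorem 3.2.** Choose
$$L=\Big\lfloor\frac1{15\epsilon}\Big\rfloor,\qquad q=\lceil100L\log n\rceil,\qquad k=\Big\lfloor\frac{\log n}{20\log q}\Big\rfloor .$$
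For large $n$, the assumption $\epsilon\ge n^{-1/25}$ gives $q\le n^{1/20}$, so $k\ge1$. We also have $q^{20k}\le n$ and $q\ge100Lk$. The construction therefore applies, with
$$K=Lk\ge\frac{1}{30\epsilon}\cdot\frac{\log n}{40\log q}\qquad\text{and}\qquad\log q=O\big(\log(\epsilon^{-1}\log n)\big).$$

By Lemmas 2.1 and 3.1, with probability at least $0.9$, an algorithm with at most $K$ rounds has error at least
$$\frac1{5L}\Big(\frac12-\frac K{q^2}-\frac1{4q^2}-0.0015\Big)\ge\frac{0.49}{5L}>\epsilon .$$
Averaging over partitions completes the proof. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** Since $\|b\|_1\le3$, the extension $\hat f$ is $3$-Lipschitz in $\ell_\infty$. As $\|\mathbb E\xi\|_\infty\le D$, Jensen's inequality gives
$$\hat f(\theta)\le\hat f(\theta+\mathbb E\xi)+3D\le G(\theta)+3D .$$

Next we bound $G(0)$. Write $b=b(\xi)$ and $a=\log(1+\kappa)$. Using $\|b\|_1\le3$ and $[\sigma_ib_i]_-\le\kappa_i$,
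$$\hat f(\xi)=\sum_i\sigma_ib_i(E_i-DE_i')\le3\max_iE_i+D\Big(3a+\sum_i\kappa_i[E_i'-a]_+\Big).$$
We have $\mathbb E\max_iE_i\le\log(en)$ and $\mathbb E[E_i'-a]_+=e^{-a}$. Hence
$$G(0)\le3\log(en)+D(3a+1)=\Lambda-3D,$$
which proves the first claim.

The marginal $b_i(z)$ depends only on the differences $z_j-z_i$. By submodularity, it is nonincreasing in each of them. Adding $v\in[0,\tau]^n$ changes each difference by at most $\tau$. Let $\mathbf e_i$ be the $i$-th unit vector. Outside the null set of ties,
$$\sigma_ib_i(z-\tau\sigma_i\mathbf e_i)\le\sigma_ib_i(z+v)\le\sigma_ib_i(z+\tau\sigma_i\mathbf e_i).\tag{11}$$
For a mean-one exponential variable $E$, any measurable $\psi\ge0$ and any $h\ge0$,
$$\mathbb E\,\psi(E+h)=e^h\int_h^\infty\psi(x)e^{-x}\,dx\le e^h\,\mathbb E\,\psi(E).\tag{12}$$

Take $z=\theta+\xi$. The right side of (11) amounts to replacing $E_i$ by $E_i+\tau$. Taking positive parts and applying (12) gives $P_i(\theta+v)\le e^\tau P_i(\theta)$. The left side amounts to replacing $E_i'$ by $E_i'+\tau/D$. Taking negative parts gives $N_i(\theta+v)\le e^{\tau/D}N_i(\theta)$.

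Finally, apply the upper bound on $P_i$ at $\theta+v$ with the shift $\tau\mathbf 1-v\in[0,\tau]^n$. This gives $P_i(\theta)=P_i(\theta+\tau\mathbf 1)\le e^\tau P_i(\theta+v)$. ∎

**Proof of Theorem 4.2.** The round and query counts follow directly from the parameters. It remains to bound the error.

*Estimation.* We use the vector concentration inequality of Li et al. (2026, Section 2), which rests on Yurinsky (1995, Theorem 3.3.4). Let $X_1,\dots,X_R$ be i.i.d. centered vectors with $\mathbb E\|X_1\|_2^2\le V$ and $\|X_1\|_2\le C$ almost surely. Then, for $0<\delta\le3V/C$,
$$\Pr\Big(\Big\|\frac1R\sum_{p=1}^RX_p\Big\|_2\ge\delta\Big)\le2\exp\Big(-\frac{R\delta^2}{4V}\Big).$$
Our samples have norm at most $3$ before centering, so we may take $V=9$ and $C=6$. Conditionally on the past, each of the at most $3T$ estimates has Euclidean error above $\delta$ with probability at most $1/(3Tn)$. With probability at least $1-1/n$, all of them are therefore $\delta$-accurate. We work on this event.

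*Bounds within an epoch.* Every point on the path followed during an epoch differs from its starting point by a vector in $[0,D]^n$. At the starting point, $c_i\ge3N_i$. By Lemma 4.1, $N_i\le c_i$ along this whole path. We also have
$$c_i\ge3\delta,\qquad\sum_ic_i\le3(3+2n\delta)\le11 .$$
Let $S^*$ minimize $f$, and write $x^*=\mathbf 1_{S^*}$. Consider one step, from $\theta$ to $\theta+\eta v$.

If $i\notin I$, then $P_i(\theta)\ge\sigma_ig_i(\theta)>e^\eta c_i$. By Lemma 4.1, $P_i\ge c_i\ge N_i$ throughout the step, so $\sigma_i\bar g_i\ge0$. Since $v_i=(1-\sigma_i)/2$, it follows that
$$\bar g_i(v_i-x_i^*)\le0.\tag{13}$$

If $i\in I$, then
$$P_i(\theta)=\sigma_ig_i(\theta)+N_i(\theta)\le e^\eta c_i+2\delta+c_i\le3e^\eta c_i .$$
Throughout the step, $P_i\le3e^{2\eta}c_i$ and $N_i\le c_i$. Hence $|\bar g_i|\le3e^{2\eta}c_i$ and $|\check g_i|\le W_i:=4e^{2\eta}c_i$.

*Regret within an epoch.* Put $\gamma_i=1/(W_i\sqrt{T_0})$, and let $u_i'$ denote the updated value of $u_i$. Projection onto $[0,1]$ does not increase the distance to $x_i^*$. At each step with $i\in I$, we therefore have
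$$\check g_i(u_i-x_i^*)\le\frac{(u_i-x_i^*)^2-(u_i'-x_i^*)^2}{2\gamma_i}+\frac{\gamma_iW_i^2}{2}.$$
At the other steps, $u_i$ does not change. Summing over the steps of the epoch with $i\in I$ gives at most $W_i\sqrt{T_0}$.

Replacing $\check g$ by $\bar g$ costs at most $n\delta=\epsilon/4$ per step. Together with (13) and the choice of $T_0$, this yields
$$\sum_{\text{steps of the epoch}}\langle\bar g,\,v-x^*\rangle\le44e^{2\eta}\sqrt{T_0}+\frac{\epsilon T_0}{4}\le\frac{\epsilon T_0}{2}.$$

*The output.* Each step changes $G$ by exactly $\eta\langle\bar g,v\rangle$. By (5), $\langle\bar g,x^*\rangle\le f(S^*)$. Summing over all epochs, the final point satisfies
$$G(\theta)-G(0)\le\eta T\big(f(S^*)+\epsilon/2\big).$$
Lemma 4.1 and homogeneity now give
$$\hat f\Big(\frac{\theta}{\eta T}\Big)\le f(S^*)+\frac\epsilon2+\frac{\Lambda}{\eta T}\le f(S^*)+\frac{3\epsilon}4 .$$
The point $\theta/(\eta T)$ lies in $[0,1]^n$. By (5), one of the sets queried in the last round has at most this value. ∎

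**Proof of Corollary 4.3.** The hypothesis implies $\epsilon\ge(\log n)^{-1/2}$, so $\log(\epsilon^{-1}\log n)=\Theta(\log\log n)$. For $\epsilon\le1/15$, the lower bound follows from Theorem 3.2. For $1/15<\epsilon\le\epsilon_0$, apply Theorem 2.3 with the largest admissible $r$. The error then exceeds $1-(\log n)^{-2.5}>\epsilon_0$.

For the upper bound, take $\eta=\frac\alpha8\log\log n$, which is at least $1$ for large $n$. Then $e^{4\eta}=(\log n)^{\alpha/2}$, and Theorem 4.2 gives
$$T=O\left(\frac{\log n}{\alpha\,\epsilon\log\log n}+\frac{(\log n)^{1-\alpha/2}}{\epsilon}\right).$$
The number of queries is $n^3(\log n)^{O(1)}\le n^4$. For the statement about all of $\mathcal F_n$, combine Theorem 2.3 with Theorem 4.2 at $\eta=1$, using $\kappa\le n$. ∎

### A.4 Bounds on $\kappa$

Since $\kappa_i\le[f(\{i\})]_+\le1$, we always have $\kappa\le n$.

Suppose that $f(S)=h(S)-\sum_{i\in S}p_i$ with $h$ monotone and $p\ge0$. Then $f([n]\setminus\{i\})-f([n])\le p_i$, so $\kappa\le\sum_ip_i$.

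Finally, suppose that $f=\sum_ef_e$, where each $f_e$ is submodular and depends on at most $d$ elements. We may assume that $f_e(\emptyset)=0$. Define
$$\chi_e(S):=f_e(S)+f_e([n]\setminus S)-f_e([n]).$$
Each $\chi_e$ is nonnegative, symmetric and submodular, and $\sum_e\chi_e\le3$. For such a function, a uniformly random subset $R$ satisfies $\mathbb E\chi_e(R)\ge\frac12\max\chi_e$ (Feige et al., 2011).

If $\kappa_i>0$, the two terms defining it add up to $\sum_e\chi_e(\{i\})$. Hence $2\kappa_i\le\sum_e\chi_e(\{i\})$ for every $i$. Each $\chi_e$ is nonzero on at most $d$ singletons, so
$$2\kappa\le d\sum_e\max\chi_e\le2d\;\mathbb E\sum_e\chi_e(R)\le6d. \qquad∎$$
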